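# PARTIAL PARTICIPATION CONSUMES RANDOMNESS: BOUNDS FOR DATA-INDEPENDENT CLIENT SELECTION WITH ARBITRARY MEMORY IN THE NON-CONVEX CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated methods remove the bias of partial participation either by drawing fresh random cohorts or by repeatedly hearing from most devices. We prove that one of the two is necessary in smooth non-convex optimization. Consider any participation process that is independent of the losses, with arbitrary dependence between rounds. Call a time interval a *sweep* if more than half of the $M$ devices upload during it. For every algorithm, with any finite number of local steps, finding an $\varepsilon$-stationary point requires

$$\text{entropy of the schedule}+\text{expected number of disjoint sweeps}=\Omega(L\Delta/\varepsilon^2).$$

The bound is worst-case over the dimension and assumes that heterogeneity, measured relative to the target accuracy, may exceed an absolute constant. With exact gradients it is tight up to a factor $\log M$. Below this entropy threshold, partial participation saves only a constant factor in uploads over full gradient descent. The result follows from a two-sided criterion that applies to every such process. Its two sides agree up to $\log M$ and factors polynomial in the relative heterogeneity and noise.

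## 1 INTRODUCTION

Federated learning (McMahan et al., 2017) trains one model on data held by $M$ devices:

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1M\sum_{m=1}^M f_m(x).\tag{1}$$

For non-convex $f$, the goal is a point with $\|\nabla f(x)\|\le\varepsilon$. If $f$ is $L$-smooth with initial gap $\Delta$, gradient descent needs $O(T)$ steps, where $T=L\Delta/\varepsilon^2$. With full participation this amounts to $O(MT)$ uploads.

**Partial participation.** When devices are similar, a fresh random cohort at each step removes the factor $M$. Real schedules often contain much less randomness. A cyclic order may be shuffled only once, availability may follow persistent habits, or all cohorts may come from one short seed. Such a schedule can be unbiased in every round, and any few rounds can look independent.

**Full synchronization.** The method PP-EFLS (Anonymous, 2027), which adds local steps to PPBC (Bylinkin et al., 2025), accepts biased selection rules. Unselected devices accumulate gradient surrogates, and all devices report them after each epoch. That paper observes that sampling schemes are usually analyzed one at a time, and suggests that residual error is inherent in partial participation. Its own remedy is periodic full participation.

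This raises the question of what a participation process must provide for *any* method to converge without frequent full participation. We show that it must provide entropy proportional to the number of gradient steps.

## 2 RELATED WORK

**General participation.** Upper bounds are available for broad classes of participation patterns (Wang & Ji, 2022), for stale updates (Gu et al., 2021), and for Markovian availability (Rodio et al., 2023). Xiang et al. (2026) treat non-stationary availability that is independent across rounds, and leave correlated availability to future work. These papers focus on particular algorithms.

**Lower bounds.** Carmon et al. (2020) and Arjevani et al. (2023) developed chain constructions for non-convex optimization. We use their ideas of flat gates, randomly hidden coordinates and radial compression. Assigning successive links to different devices goes back to Arjevani & Shamir (2015), and Eichner et al. (2019) use alternation against a fixed cyclic order. Those arguments need to know the order in advance. With unrestricted randomness and individually smooth losses, the complexity of (1) is $\Theta(M+\sqrt M\,T)$ (Fang et al., 2018; Peng et al., 2026). Safran & Shamir (2020) distinguish shuffling once from reshuffling for SGD on strongly convex problems. We know of no earlier lower bound for all algorithms in terms of the entropy of participation.

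**Tools.** Our algorithm adapts the filling rule for stopping Markov chains (Lovász & Winkler, 1995), a relative of greedy rejection sampling (Harsha et al., 2010). Its analysis counts short records, as in the container method (Balogh et al., 2015; Saxton & Thomason, 2015). The hard instance repeatedly doubles a small defect, in the spirit of gap amplification (Dinur, 2007).

## 3 OUR CONTRIBUTION

All results concern schedules that are independent of the losses. The lower bounds use very large dimension and require heterogeneity above an absolute constant, in the sense of Corollary 1.

**Randomness versus synchronization.** Entropy and sweeps must add up to $\Omega(T)$. With exact gradients, every split between full rounds and random bits is achievable, up to $\log M$.

**A criterion for arbitrary memory.** One combinatorial function of the participation law bounds the optimal failure probability from both sides, at arguments that differ by $\log M$ and powers of the relative heterogeneity and noise. The upper bound uses SGD with a filter computed from the law. The lower bound allows local steps, computation on unselected devices and arbitrary messages.

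**Shuffling once versus reshuffling.** For fixed relative heterogeneity and noise, and $T$ above a constant multiple of $M$, shuffling once forces $\Omega(MT)$ uploads for every algorithm. Reshuffling permits $O(T\log M)$.

## 4 PRELIMINARIES

We use the assumptions of Anonymous (2027). Every $f_m$ is differentiable.

**Assumption 1 (Smoothness).** *The gradient of $f$ is $L$-Lipschitz.*

**Assumption 2 (Initial gap).** $f(0)-\inf f\le\Delta$.

**Assumption 3 (Similarity).** *For all $x$,*
$$\frac1M\sum_{m=1}^M\|\nabla f_m(x)-\nabla f(x)\|^2\le\delta_1\|\nabla f(x)\|^2+\delta_2.$$

**Assumption 4 (Oracle).** *Each query by device $m$ uses a fresh sample and returns an unbiased estimate of $\nabla f_m(x)$ with variance at most $\sigma^2$.*

Throughout,
$$T=\frac{L\Delta}{\varepsilon^2}\ge1,\qquad \kappa=1+\delta_1+\frac{\delta_2+\sigma^2/l}{\varepsilon^2},$$
where $l$ is the number of local steps. The letter $C$ denotes absolute constants.

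**Protocol.** A *schedule* is a random sequence $S=(S_1,\dots,S_K)$ of subsets of $[M]$. Its law is known, and it is independent of the losses and the oracle noise. Round $k$ has three stages.

1. The server broadcasts any information to all devices.
2. Every device makes up to $l$ adaptive oracle queries.
3. The devices in $S_k$ upload any information they have.

All parties have unlimited memory and shared randomness. After round $K$ the server outputs $\hat x$, and it *succeeds* if $\|\nabla f(\hat x)\|\le\varepsilon$.

Let $H(S)$ be the Shannon entropy of the schedule in bits, and let $U(S)=\sum_k|S_k|$ count uploads. Let $N(S)$ be the largest number of disjoint sweeps. A full round is a sweep, and $N(S)\le2U(S)/M$.

**Definition (Relay).** *An $(n,\beta)$-relay is a sequence $(B_1,\dots,B_n)$ of subsets of $[M]$, each of size at least $\beta M$. The schedule completes it if there are rounds $k_1<\dots<k_n\le K$ with $S_{k_r}\cap B_r\ne\emptyset$ for every $r$. The blocking probability is*
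$$b(n,\beta)=\max_{\mathcal B}\ \Pr\big[S\text{ fails to complete some relay in }\mathcal B\big],$$
*where $\mathcal B$ ranges over deterministic families of at most $2^n$ such relays.*

Appending sets to a relay only makes it harder to complete, so shorter relays may be used as well.

## 5 ALGORITHM AND THEORETICAL ANALYSIS

**Description.** The server keeps a word $h$ whose letters are device indices or blanks. The word records whose gradients have been applied. The server filters incoming gradients so that the next letter is nearly uniform *conditionally on this word*, however biased the schedule is.

**Algorithm 1: Quota SGD**

1. **Input:** stepsize $\gamma$, density $\beta\in(0,1]$, number of moves $n$.
2. Set $x^0=0$ and let $h$ be the empty word.
3. **For** $k=1,\dots,K$, as long as $t=|h|<n$:
   - Broadcast $x^t$. Each $m\in S_k$ returns the mean $g_m$ of $l$ stochastic gradients at $x^t$.
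   - Scan $S_k$ in increasing order. Accept $m$ with probability $\alpha(h,k,m)$, stopping at the first acceptance.
   - If $m$ is accepted, set $x^{t+1}=x^t-\gamma g_m$ and append $m$ to $h$.
   - If nobody is accepted and $|O(h,k)|<\beta M$, set $x^{t+1}=x^t$ and append a blank.
4. **Return** a uniformly random point among $x^0,\dots,x^{n-1}$, or $0$ if $|h|<n$.

**Quotas.** To define $\alpha$ and $O$, imagine continuing the run after round $K$ with full rounds. Treat words in order of length. The probability $p_h$ that the continued run ever holds $h$ is determined by the rules for shorter words.

At $h$, give every device the quota $p_h/M$. In lexicographic order of $(k,m)$, let $\alpha(h,k,m)$ be the largest number in $[0,1]$ that keeps the total probability of having accepted $m$ at $h$ within its quota. Let $O(h,k)$ be the set of devices whose quota is not full after round $k$. These quantities depend only on the law of $S$. We do not claim that they can be computed efficiently.

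**Analysis.** The filter has two properties.

**Lemma 1.** *In the continued run, fix a word $h$ with $|h|<n$ and $p_h>0$.*

1. *Given that the run reaches $h$, the next letter is $m$ with probability $\pi_m\le1/M$. The inequality is strict for fewer than $\beta M$ devices.*
2. *There is a deterministic set $B_h$ of size at least $\beta M$ such that a run holding $h$ at the start of round $k$ leaves $h$ in that round whenever $S_k\cap B_h\ne\emptyset$.*

The first property gives descent. The second shows that any delay is witnessed by a relay from a small family.

**Theorem 1.** *Suppose Assumptions 1–4 hold, and let $\eta\in(0,1)$. For every participation law, Algorithm 1 with*
$$\beta=\frac{\eta}{12\kappa},\qquad\gamma=\frac{\eta}{6L\kappa},\qquad n=\left\lceil\frac{72\kappa T}{\eta^2}\right\rceil$$
*fails with probability at most $b\big(n\lceil\log_2(M+1)\rceil,\beta\big)+\eta$.*

The same function limits every algorithm.

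**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $n\ge1$ and $2/M\le\beta\le1$ satisfy*
$$\delta_1+\frac{\delta_2}{\varepsilon^2}\ge\frac{C_0}{\beta^2},\qquad T\ge\frac{C_0n}{\beta^2}.$$
*Fix a participation law, a finite $l$ and $\eta>0$. In sufficiently large dimension, every algorithm fails with probability at least $b(n,\beta)-\eta$ on some instance satisfying Assumptions 1–4.*

*In this instance every $f_m$ is $L$-smooth, and the oracle returns exact values and gradients. The bound holds even if the realized schedule is disclosed before the first round.*

The difficulty is that the instance is fixed before the schedule is drawn. It must force the completion of $2^n$ relays, although only one may be blocked. Concatenating their chains makes the initial gap exponential in $n$. Placing them side by side makes the gradient of each exponentially small. We start from the second arrangement and double the weight of any unfinished chain at each of $O(n)$ levels. Each level adds only a constant to the initial gap.

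**Corollary 1.** *There is an absolute constant $C$ such that the following holds whenever $M\ge4$, $T\ge C$ and $\delta_1+\delta_2/\varepsilon^2\ge C$. If some algorithm succeeds with probability at least $1/2$ on every instance in every dimension, then*
$$H(S)+\mathbb E N(S)\ge\frac{L\Delta}{C\varepsilon^2}.$$
*In particular, $H(S)\le T/(2C)$ implies $\mathbb E U(S)\ge MT/(4C)$.*

This trade-off is nearly tight.

**Proposition 1.** *Suppose Assumptions 1–4 hold with $\sigma=0$, and $M\ge\lceil32\kappa\rceil$. Put $n=\lceil32T\rceil$. For every integer $0\le R\le n$, there is a schedule with $R$ full rounds, $n-R$ rounds of at most $\lceil32\kappa\rceil$ devices, and*
$$H(S)\le2(n-R)\log_2(2M),$$
*under which minibatch SGD succeeds with probability at least $3/4$.*

Under the hypotheses of these two statements, $O(T\log M)$ random bits allow $O(\kappa T)$ uploads. A sufficiently small constant times $T$ bits leaves the cost at $\Theta(MT)$, that of full gradient descent.

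## 6 EXAMPLES

### 6.1 Seeded selection

If all cohorts are generated from a seed of $s$ bits, then $H(S)\le s$. Under the hypotheses of Corollary 1, a seed shorter than $T/(2C)$ forces $\Omega(T)$ sweeps in expectation, whatever generator is used. Surrogates, control variates and local steps cannot change this. In PP-EFLS, the reports at the end of each epoch supply such sweeps.

The lower bounds also cover loss-based rules that choose within data-independent candidate sets. Take $S_k$ to be the candidate set.

### 6.2 Shuffling once and reshuffling

Suppose one device uploads per round, in passes of $M$ rounds. Each pass follows a uniformly random permutation. Under *shuffling once*, all passes share one permutation. Under *reshuffling*, the permutations are independent.

**Corollary 2.** *Suppose Assumptions 1–4 hold.*

1. *Let $M\ge4$ be even, $T\ge CM$ and $\delta_1+\delta_2/\varepsilon^2\ge C$. Under shuffling once, success with probability $1/2$ on every instance in every dimension requires $K\ge MT/C$.*
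2. *Under reshuffling, Algorithm 1 succeeds with probability $3/4$ for some $K=O(\kappa^3T\log(M+1))$.*

The two processes have the same law within each pass. For fixed $\kappa$, their optimal costs in this regime differ by a factor $\Omega(M/\log M)$.

## 7 CONCLUSION

For data-independent participation and sufficiently heterogeneous devices, the worst case requires a constant amount of entropy or synchronization per gradient step. Relays describe this requirement for processes with arbitrary memory.

Three limitations remain. Theorems 1 and 2 evaluate $b$ at different arguments, so they do not determine the sharp dependence on $\kappa$ for every law. The dimension in our construction is doubly exponential in $n$ and also grows with $K$, $M$ and $l$. Selection rules that adapt freely to observed gradients are not covered.

## A AUXILIARY NOTATION AND FACTS

This appendix defines the hard functions. Fix $(n,\beta)$-relays indexed by $i\in[Q]$, where $1\le Q\le2^n$ and $\beta M\ge2$.

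**Disjoint groups.** Along each relay, replace every set by a subset of size $\lfloor\beta M/2\rfloor$ that is disjoint from the preceding subset. Call the new sets $B_{i,r}$, and put $B_{i,n+1}=\emptyset$. For $r\le n$,
$$|B_{i,r}|\ge\beta M/4,\qquad B_{i,r}\cap B_{i,r+1}=\emptyset.\tag{2}$$
A schedule that fails an original relay also fails the new one.

**A weighted tree.** Let $\Omega_0$ consist of a root $o$ and $Q$ paths $(i,1),\dots,(i,n)$ attached to it. Give the root weight $1$ and the vertex $(i,r)$ weight $2^{-r}/Q$. Normalize to a probability measure $\mu_0$. Then
$$\mu_0(o)\ge\tfrac12,\qquad\mu_0(i,n)\ge2^{-2n-1}.\tag{3}$$

Device $m$ *holds* the edge between $(i,r)$ and its parent if $m\in B_{i,r}$. By (2), each nontrivial connected component of its edges is a single edge or a star centered at $o$. Let $P_{m,0}$ replace a function by its $\mu_0$-weighted average on each component, leaving isolated vertices unchanged. This is an orthogonal projection in $L^2(\mu_0)$ with nonnegative entries that fixes constants.

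**Levels.** Put $D=2n+2$. For $1\le j\le D$, define
$$\Omega_j=\Omega_{j-1}\times\Omega_{j-1},\qquad\mu_j=\mu_{j-1}\otimes\mu_{j-1},\qquad P_{m,j}=P_{m,j-1}\otimes P_{m,j-1}.$$
Write $\bar P_j=M^{-1}\sum_mP_{m,j}$. Let $\Omega$ be the disjoint union of the levels. Its elements are called *coordinates*, and a coordinate of level $j$ is a tuple of $2^j$ vertices.

The variable is $y=(y_0,\dots,y_D)$, with $y_j\in L^2(\mu_j)$ and $\|y\|^2=\sum_j\|y_j\|^2$. Gradients in $y$ refer to this inner product. We write $\mathbb E_j$ for integration against $\mu_j$.

**Scalar functions.** Let $s(u)=\sin^2(\pi u/2)$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define
$$\Psi(u)=s(u-1),\qquad\Phi(u)=s\Big(\frac{2-u}{4}\Big),\qquad\Xi(u)=\int_u^\infty\min\{1,2(-1-z)_+\}\,dz.$$
These functions have bounded, Lipschitz derivatives. The function $\Psi$ is nondecreasing, while $\Phi$ and $\Xi$ are nonincreasing. Direct computation gives
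$$(\Psi')^2=\pi^2\Psi(1-\Psi),\qquad(\Phi')^2\le\Phi\le1-\Psi,\tag{4}$$
$$|\Phi'|\ge\tfrac17\text{ on }[-\tfrac32,\tfrac32],\qquad|\Xi'|=1\text{ on }(-\infty,-\tfrac32].\tag{5}$$
Both $\Psi$ and $\Xi$ vanish on $[-1,1]$. All three derivatives vanish on $[2,\infty)$.

**The functions.** Applying scalar functions coordinatewise, put
$$v_j=\mathbb E_j[1-\Psi(y_j)],\qquad q_j=\sum_{j'<j}v_{j'},\qquad V=\sum_{j=0}^Dv_j,\qquad w_{m,j}=\langle\Psi(y_j),P_{m,j}\Phi(y_j)\rangle.$$
Let $t_0$ be the indicator of $o$. For $j\ge1$, let $t_j(c,c')=\Psi(y_{j-1}(c))\Psi(y_{j-1}(c'))$. Define
$$G_m(y)=\sum_{j=0}^De^{-q_j}w_{m,j},$$
$$F_m(y)=G_m(y)+\sum_{j=0}^D\Big(6v_j+\mathbb E_j\big[\Xi(y_j)+t_j\Phi(y_j)\big]\Big),\qquad F=\frac1M\sum_mF_m.$$

Informally, $v_j$ is the unfilled fraction of level $j$. The term $t_j$ pushes a pair once both of its entries are filled. The device-specific term $G_m$ spreads filling along the edges that device $m$ holds.

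By (4), $0\le w_{m,j}\le v_j\le1$. For $v\in[0,1]$ and $\theta>0$, concavity gives $1-e^{-\theta v}\ge(1-e^{-\theta})v$. Telescoping with $\theta=1$ and $\theta=1/2$ yields
$$\sum_je^{-q_j}v_j\le2,\qquad\sum_je^{-q_j/2}v_j\le3.\tag{6}$$

## B LEMMAS

**Proof of Lemma 1.** The sets $O(h,k)$ decrease with $k$, starting from $O(h,0)=[M]$. If $m\in O(h,k)$, maximality gives $\alpha(h,k,m)=1$. Hence a run holding $h$ accepts some device in round $k$ whenever $S_k$ meets $O(h,k)$.

Assume inductively that every run reaching $h$ does so by the end of round $K+|h|$. Put $k^*=K+|h|+1$, and suppose $|O(h,k^*)|\ge\beta M$. Then no blank has been appended at $h$, and every run still at $h$ accepts a device in the full round $k^*$. The total accepted probability is $p_h$, so all quotas are full. This is a contradiction.

There is therefore a first round $k_h\le k^*$ with $|O(h,k_h)|<\beta M$, which proves part 1. From round $k_h$ onward, a run holding $h$ always leaves it. This also completes the induction.

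Take $B_h=O(h,k_h-1)$. It has size at least $\beta M$ and is contained in $O(h,k)$ for every $k<k_h$. Part 2 follows. ∎

The next lemma shows that the spectral gap does not deteriorate with the level.

**Lemma 2.** *Let $\lambda=\beta/96$. For every $j$ and $\phi\in L^2(\mu_j)$,*
$$\langle\phi,(I-\bar P_j)\phi\rangle\ge\lambda\operatorname{Var}_{\mu_j}\phi.$$

*Proof.* First let $j=0$. For a non-root vertex $u$, let $d(u)=\phi(u)-\phi(\mathrm{parent}(u))$.

Each nontrivial component of device $m$ consists of a parent $p$ and children of total mass at most $\mu_0(p)$. If $\bar\phi$ is the mean on that component, then
$$\sum_{u\text{ child}}\mu_0(u)d(u)^2\le2\sum_{u\text{ child}}\mu_0(u)(\phi(u)-\bar\phi)^2+2\mu_0(p)(\phi(p)-\bar\phi)^2.$$
Sum over components, average over devices and use (2):
$$\langle\phi,(I-\bar P_0)\phi\rangle\ge\frac\beta8\sum_{u\ne o}\mu_0(u)d(u)^2.$$
Along path $i$,
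$$2^{-r/2}\big(\phi(i,r)-\phi(o)\big)=\sum_{r'=1}^r2^{-(r-r')/2}\,2^{-r'/2}d(i,r').$$
Since $(1-2^{-1/2})^{-2}<12$, Young's convolution inequality gives
$$\operatorname{Var}_{\mu_0}\phi\le\mathbb E_0(\phi-\phi(o))^2\le12\sum_{u\ne o}\mu_0(u)d(u)^2.$$
This proves the case $j=0$.

Let $\mathcal Z\subset L^2(\mu_0)$ be the mean-zero subspace, and let $Z_m$ be the restriction of $P_{m,0}$ to it. Each $Z_m$ is an orthogonal projection, and their average is at most $(1-\lambda)I$.

The mean-zero subspace of $L^2(\mu_j)$ is the orthogonal sum, over nonempty $J\subseteq[2^j]$, of the tensor products with factor $\mathcal Z$ at positions in $J$ and constants elsewhere. On such a summand, $P_{m,j}$ acts as $Z_m^{\otimes|J|}\preceq Z_m\otimes I$. Averaging over $m$ finishes the proof. ∎

**Lemma 3.** *Every $F_m$ is nonnegative and $C$-smooth, with $F_m(0)\le7(D+1)$. Moreover,*
$$\|\nabla F_m(y)-\nabla F(y)\|\le C\min\{1,\sqrt V\}.$$

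*Proof.* Nonnegativity and the bound at $0$ follow from the definition.

Fix a unit direction $z=(z_j)$, let dots denote derivatives along it, and write $w_j=w_{m,j}$. On every line the functions are continuously differentiable and piecewise smooth, so it suffices to bound second derivatives where they exist.

The operator $P_{m,j}$ is self-adjoint and contracts both the $L^2$ and the supremum norm. Together with (4) and Cauchy–Schwarz, this gives
$$|\dot v_j|+|\dot w_j|\le C\sqrt{v_j}\,\|z_j\|,\qquad|\ddot v_j|+|\ddot w_j|\le C\|z_j\|^2.$$
Hence $|\dot q_j|\le C\sqrt{q_j}$ and $|\ddot q_j|\le C$. The derivatives of $G_m$ are
$$\dot G_m=\sum_je^{-q_j}(\dot w_j-\dot q_jw_j),\qquad\ddot G_m=\sum_je^{-q_j}\big(\ddot w_j-2\dot q_j\dot w_j+(\dot q_j^2-\ddot q_j)w_j\big).$$
Use Cauchy–Schwarz, (6), $q_j\le V$ and $(1+q)e^{-q}\le2e^{-q/2}$ to obtain
$$|\dot G_m|\le C\Big(\sum_je^{-2q_j}v_j\Big)^{1/2}+C\sum_je^{-q_j}\sqrt{q_j}\,v_j\le C\min\{1,\sqrt V\},$$
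$$|\ddot G_m|\le C+C\Big(\sum_je^{-2q_j}q_jv_j\Big)^{1/2}+C\sum_je^{-q_j}(1+q_j)v_j\le C.$$

For $j\ge1$, the second derivative of $\mathbb E_j[t_j\Phi(y_j)]$ is bounded in absolute value by
$$C\,\mathbb E_j\big(|z_{j-1}(c)|+|z_{j-1}(c')|+|z_j(c,c')|\big)^2\le C\big(\|z_{j-1}\|^2+\|z_j\|^2\big).$$
The remaining terms of level $j$ contribute at most $C\|z_j\|^2$. Summation proves smoothness. Only $G_m$ depends on $m$, so the bound on $\dot G_m$ proves the last claim. ∎

The next lemma shows that the gradient can be small only when all levels are nearly filled.

**Lemma 4.** *Let $g=-\nabla F(y)$. Every coordinate of $g$ is nonnegative, and $g(c)=0$ if $y(c)\ge2$. Furthermore,*
$$\|\nabla F_m(y)\|\le12\sqrt{D+1},\qquad\|g\|\ge\frac{\lambda}{102}\min\{1,\sqrt V\}.$$

*Proof.* On level $j$, the function $-\nabla F_m$ equals
$$|\Xi'(y_j)|+|\Phi'(y_j)|\big(t_j+e^{-q_j}P_{m,j}\Psi(y_j)\big)+\Psi'(y_j)\Big(6-e^{-q_j}P_{m,j}\Phi(y_j)-\sum_{j'>j}e^{-q_{j'}}w_{m,j'}-\chi_j\Big).$$
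Here $\chi_j$ comes from differentiating $t_{j+1}$ and takes values in $[0,2]$, with $\chi_D=0$. By (6), the last bracket lies in $[1,6]$. The whole expression therefore lies in $[0,12]$, and it vanishes where $y_j\ge2$. Only the lower bound on $\|g\|$ remains.

Let $A_j=\{y_j\ge3/2\}$ and $a_j=\mu_j(A_j)$. We have $\Psi(y_j)\ge1/2$ on $A_j$ and $\Psi(y_j)\le1/2$ elsewhere. By (4) and (5),
$$g_j^2\ge1-\Psi(y_j)\ \text{ on }A_j,\qquad g_j\ge\tfrac17\big(t_j+e^{-q_j}\bar P_j\Psi(y_j)\big)\ \text{ off }A_j.\tag{7}$$

We may assume $\|g\|\le1/100$. Let $J$ be the largest level with $q_J\le1/10$. We claim that $a_j\ge1/2$ for all $j\le J$.

If $o\notin A_0$, then (3) and (7) give $\|g\|^2\ge1/98$, a contradiction. Thus $a_0\ge1/2$. For $1\le j\le J$, we have $1-a_{j-1}\le2v_{j-1}\le1/5$. On $(A_{j-1}\times A_{j-1})\setminus A_j$, inequality (7) gives $g_j\ge1/28$. Therefore
$$a_j\ge(4/5)^2-28^2/100^2>1/2.$$

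Now fix $j\le J$. Off $A_j$, inequality (7) gives $g_j\ge\frac1{16}\bar P_j\mathbf 1_{A_j}$. By Cauchy–Schwarz and Lemma 2,
$$\|g_j\|\sqrt{1-a_j}\ge\tfrac1{16}\langle\mathbf 1_{A_j^c},\bar P_j\mathbf 1_{A_j}\rangle=\tfrac1{16}\langle\mathbf 1_{A_j},(I-\bar P_j)\mathbf 1_{A_j}\rangle\ge\frac\lambda{32}(1-a_j).$$
Combining this with the first part of (7),
$$v_j\le(1-a_j)+\|g_j\|^2\le1025\,\|g_j\|^2/\lambda^2.$$
Finally, $\sum_{j\le J}v_j\ge\min\{V,1/10\}$ by the choice of $J$. Sum over $j\le J$ and use $10250<102^2$. ∎

Fix a relay $i$. The *depth* of a coordinate is the largest $r$ such that $(i,r)$ occurs among its entries, or $0$ if there is none. Let $y^{\le r}$ be obtained from $y$ by setting all coordinates of depth greater than $r$ to zero.

**Lemma 5.** *Suppose $m\notin B_{i,r+1}$, and $|y(c)|<1$ for every coordinate of depth greater than $r$. Then $F_m(y)=F_m(y^{\le r})$.*

*Proof.* Both $\Psi$ and $\Xi$ vanish on the deeper coordinates, before and after truncation. It suffices to check that $\Phi(y(c))$ has coefficient zero for every such coordinate $c\in\Omega_j$.

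We have $t_j(c)=0$. Indeed, if $j=0$ then $c\ne o$, and otherwise one half of $c$ has depth greater than $r$.

Device $m$ does not hold the edge leading to $(i,r+1)$. None of its components crosses that edge, so $P_{m,j}$ connects $c$ only to coordinates of depth greater than $r$. Hence $(P_{m,j}\Psi(y_j))(c)=0$. ∎

## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorem 1

**Descent.** Consider the continued run. Its word and move times do not depend on the oracle noise. Given the schedule and the server's coins, the law of $x^t$ depends only on the first $t$ letters. Given those letters, $x^t$ is therefore independent of the next letter.

Write $\nabla=\nabla f(x^t)$. Let $g$ be the next update direction, with $g=0$ for a blank. Conditionally on $x^t$ and the current word, Lemma 1 gives
$$\mathbb Eg=\Big(\sum_m\pi_m\Big)\nabla-\sum_m\Big(\frac1M-\pi_m\Big)\big(\nabla f_m(x^t)-\nabla\big).$$
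The weights $1/M-\pi_m$ lie in $[0,1/M]$ and sum to at most $\beta$. By Cauchy–Schwarz, the last sum has squared norm at most $\beta(\delta_1\|\nabla\|^2+\delta_2)$. Since $\beta(1+\delta_1)\le1/4$,
$$\langle\nabla,\mathbb Eg\rangle\ge\big(\tfrac34-\beta\big)\|\nabla\|^2-\beta(\delta_1\|\nabla\|^2+\delta_2)\ge\tfrac12\|\nabla\|^2-\beta\delta_2.$$
Also,
$$\mathbb E\|g\|^2\le(1+\delta_1)\|\nabla\|^2+\delta_2+\sigma^2/l.$$
Apply smoothness, use $\gamma L(1+\delta_1)\le1/2$, and telescope:
$$\frac1n\sum_{t<n}\mathbb E\|\nabla f(x^t)\|^2\le\frac{4\Delta}{\gamma n}+4\beta\delta_2+2L\gamma\Big(\delta_2+\frac{\sigma^2}l\Big)\le\eta\varepsilon^2.$$
By Markov's inequality, the continued run fails with probability at most $\eta$.

**Completion time.** To each possible final word, with prefixes $h_0,\dots,h_{n-1}$, associate the relay $(B_{h_0},\dots,B_{h_{n-1}})$. This is a deterministic family of at most $(M+1)^n$ relays.

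Suppose $S$ completes all of them. Let $k_1<\dots<k_n\le K$ witness completion of the relay of the realized word. By Lemma 1 and induction, move $r$ occurs no later than round $k_r$. The run therefore finishes by round $K$, except on an event of probability at most $b(n\lceil\log_2(M+1)\rceil,\beta)$. ∎

### C.2 Proof of Theorem 2

Apply Appendix A to a family attaining $b(n,\beta)$.

**Embedding.** Put $\varrho=\sqrt{D+1}$. Fix a smooth $\varphi:[0,\infty)\to[0,2]$ with $0\le\varphi'\le1$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Define
$$\rho(x)=17\varrho\,\varphi\Big(\frac{\|x\|}{17\varrho}\Big)\frac{x}{\|x\|},\qquad\rho(0)=0.$$
This map is the identity for $\|x\|\le17\varrho$ and satisfies $\|\rho(x)\|\le34\varrho$. It is $1$-Lipschitz, and its Jacobian is $(C/\varrho)$-Lipschitz.

For an injection $\iota:\Omega\to[d]$, define $y(x)$ by $y_j(c)=\rho(x)_{\iota(c)}/\sqrt{\mu_j(c)}$. Set
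$$\tilde f_m(x)=F_m(y(x))+\tfrac12(\|x\|-4\varrho)_+^2,\qquad\tilde f=\frac1M\sum_m\tilde f_m.$$
By Lemmas 3 and 4, each $\tilde f_m$ is nonnegative and $C_1$-smooth for an absolute constant $C_1$. Also, $\tilde f_m(0)\le35n$.

We claim that, with $V=V(y(x))$ and an absolute $c_1>0$,
$$\|\nabla\tilde f(x)\|\ge c_1\beta\min\{1,\sqrt V\},\qquad\|\nabla\tilde f_m(x)-\nabla\tilde f(x)\|\le C\min\{1,\sqrt V\}.\tag{8}$$
The second inequality follows from Lemma 3. For the first, consider two cases.

If $\|x\|\ge17\varrho$, the gradient has norm at least $13\varrho-12\varrho\ge1$.

Otherwise $\rho$ is the identity near $x$. Then $\nabla\tilde f(x)=-u+\tau x/\|x\|$, where $\tau=(\|x\|-4\varrho)_+$ and $u$ is the isometric image of $g$ from Lemma 4. Since $g$ is nonnegative and vanishes where $y\ge2$,
$$\langle u,x\rangle=\sum_j\mathbb E_j[g_jy_j]\le2\sum_j\mathbb E_jg_j\le2\varrho\|g\|.$$
Whenever $\tau>0$, we have $\|x\|>4\varrho$. Hence
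$$\|\nabla\tilde f(x)\|^2\ge\|g\|^2-\tau\|g\|+\tau^2\ge\tfrac34\|g\|^2.$$
Lemma 4 now proves (8).

**Scaling.** Put $a=2\varepsilon/(c_1\beta)$ and
$$f_m(x)=\frac{C_1a^2}{L}\,\tilde f_m\Big(\frac{Lx}{C_1a}\Big).$$
Each $f_m$ is $L$-smooth, and the initial gap is at most $Cn\varepsilon^2/(\beta^2L)$. By (8),
$$\|\nabla f_m(x)-\nabla f(x)\|^2\le\frac{C}{\beta^2}\min\{\|\nabla f(x)\|^2,\varepsilon^2\}.$$
For large enough $C_0$, Assumptions 1–4 hold for every $\iota$. Moreover, $\|\nabla f\|>\varepsilon$ wherever $V>1/2$. We return to unscaled coordinates and show that the output has $V>1/2$.

**Information flow.** Draw $\iota$ uniformly at random. Condition on the algorithm's randomness and on a schedule that fails some relay. Choose such a relay $i$ as a function of the schedule, and measure depth along it.

Define its greedy progress by $r_0=0$ and
$$r_k=r_{k-1}+\mathbf 1\{S_k\cap B_{i,r_{k-1}+1}\ne\emptyset\}.$$
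Then $r_K<n$. Put
$$r_{k,m}=r_{k-1}+\mathbf 1\{m\in B_{i,r_{k-1}+1}\}.$$
These numbers have three properties:

- They are nondecreasing in $k$.
- If $m\in S_k$, then $r_{k,m}\le r_k$.
- By (2), $m\notin B_{i,r_{k,m}+1}$.

Consider an ideal run in which the oracle of device $m$ in round $k$ uses $F_m(y(x)^{\le r_{k,m}})$ in place of $F_m(y(x))$. By induction using the first two properties, that device's knowledge depends on $\iota$ only through the positions of coordinates of depth at most $r_{k,m}$. Likewise, the server's knowledge after round $k$ depends only on positions of depth at most $r_k$.

Call a query *lucky* if $|y(c)|\ge1$ for some coordinate deeper than the querying device's bound. Treat the output as one more query, with bound $r_K$.

Condition on the positions within the relevant bound. The query $x$ is then fixed. Each deeper coordinate $c\in\Omega_j$ is uniformly placed among at least $d-|\Omega|$ positions. At most $(34\varrho)^2/\mu_j(c)$ entries of $\rho(x)$ have magnitude at least $\sqrt{\mu_j(c)}$. Thus the ideal run contains a lucky query with probability at most
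$$(KMl+1)\,\frac{(34\varrho)^2}{d-|\Omega|}\sum_{j=0}^D\sum_{c\in\Omega_j}\frac1{\mu_j(c)}.$$
This is at most $\eta$ for sufficiently large $d$.

If no query is lucky, the third property and Lemma 5 show that the ideal and true losses agree in a neighborhood of every query. The two runs then coincide. At the output, $\Psi(y(c))=0$ for every coordinate of depth $n$. By (3) and $D=2n+2$,
$$V\ge v_D\ge1-\big(1-2^{-2n-1}\big)^{2^D}\ge1-e^{-2}>\tfrac12.$$
The failure probability, averaged over $\iota$, is therefore at least $b(n,\beta)-\eta$. Some fixed $\iota$ attains this bound. ∎

### C.3 Proof of Corollary 1

Fix a realization $z$ of the schedule. Cut its rounds into consecutive blocks, ending each block as soon as more than $M/2$ distinct devices have appeared in it. There are $\nu\le N(z)$ complete blocks and a remainder, which may be empty.

For $r\le\nu$, let $B_r$ contain the devices absent from block $r$ before its last round. Let $B_{\nu+1}$ contain those absent from the remainder. Each set has size at least $M/2$.

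By induction, any completion of this relay must meet $B_r$ no earlier than the last round of block $r$, for every $r\le\nu$. It cannot then meet $B_{\nu+1}$. Thus $z$ fails a relay of density $1/2$ and length at most $N(z)+1$.

Put $n=\lfloor T/(4C_0)\rfloor\ge1$ and
$$X(z)=N(z)+\log_2\frac1{\Pr[S=z]}.$$
Then $\mathbb EX=\mathbb EN(S)+H(S)$. Suppose $\mathbb EX<n/4$. Markov's inequality gives $\Pr[X<n]>3/4$.

Every realization with $X<n$ has probability greater than $2^{-n}$, so there are fewer than $2^n$ of them. Each fails a relay of length at most $n$. Hence $b(n,1/2)\ge3/4$, and Theorem 2 with $\eta=1/8$ contradicts the assumed success probability.

Therefore $\mathbb EX\ge n/4\ge T/(32C_0)$. The statement about uploads follows from $N(S)\le2U(S)/M$. ∎

### C.4 Proof of Proposition 1

We use two-point sampling (Chor & Goldreich, 1989). Choose a prime $p\in[M,2M]$, identify the devices with $M$ residues modulo $p$, and assign the zero loss to the other residues. Put $B=\lceil32\kappa\rceil\le p$.

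In each of the $n-R$ partial rounds, draw two fresh uniform residues $u,u'$ and contact the devices among $u+ju'$, $0\le j<B$. This uses at most $2\log_2(2M)$ bits of entropy. The residues are uniform and pairwise independent, so
$$g=\frac{p}{MB}\sum_{j<B}\nabla f_{u+ju'}(x)$$
is unbiased, with variance at most
$$\frac2B\big((1+\delta_1)\|\nabla f(x)\|^2+\delta_2\big)\le\frac{\|\nabla f(x)\|^2+\varepsilon^2}{16}.$$

Use the exact gradient in full rounds, and use stepsize $1/L$ throughout. For a uniformly chosen iterate, smoothness and telescoping give
$$\tfrac{15}{16}\,\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}{n}+\frac{\varepsilon^2}{16}\le\frac{\varepsilon^2}{8}.$$
Markov's inequality finishes the proof. ∎

### C.5 Proof of Corollary 2

**Shuffling once.** Put $n=\lfloor T/(4C_0)\rfloor$, which is at least $M$ for large enough $C$. For each set $B$ of size $M/2$, take the alternating relay $(B,B^c,B,\dots)$ of length $n$. There are at most $2^M\le2^n$ of these.

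Let $B$ be the first half of the realized permutation. The rounds form stretches of length $M/2$ that lie alternately in $B$ and $B^c$. Consecutive steps of the relay must use different stretches. If $K\le(n-1)M/2$, the relay is not completed, so $b(n,1/2)=1$. Theorem 2 gives part 1.

**Reshuffling.** Use Theorem 1 with $\eta=1/8$. Put $n'=n\lceil\log_2(M+1)\rceil$ and $K=\lceil96n'/\beta^2\rceil$.

At least $\beta K/2$ rounds lie among the first $\lceil\beta M/2\rceil$ positions of their pass. Before such a round, fewer than $\beta M/2$ devices have been used in that pass. Conditionally on the past, the round therefore meets the next set of any fixed unfinished $(n',\beta)$-relay with probability at least $\beta/2$.

Comparison with a binomial variable of mean at least $24n'$ and Chernoff's inequality show that this relay is unfinished with probability at most $e^{-3n'}$. Hence
$$b(n',\beta)\le2^{n'}e^{-3n'}\le1/8.$$
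Theorem 1 gives success probability at least $3/4$, with $K=O(\kappa^3T\log(M+1))$. ∎
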